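# Exact Worst-Case Error Bounds for Linear and Projected Overrelaxation with Consistently Ordered or Stieltjes Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case energy error of successive overrelaxation after $n$ sweeps with Young's relaxation factor. The worst case is taken over all symmetric positive definite matrices, with a given bound on the Jacobi spectral radius, that are consistently ordered or are Stieltjes matrices in any ordering. The bound is independent of the size of the matrix. It remains valid, from any feasible starting vector, when an obstacle or any other separable convex term is added to the problem. A weighted mean of the $n$th iterate and the starting vector satisfies exactly the error bound of the Chebyshev semi-iterative method. No deterministic method that makes $n$ forward sweeps, exchanging data only between neighboring unknowns, has a smaller worst-case error on this class.

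## 1 Introduction

Let $A$ be a real symmetric positive definite matrix. We study the linear system $Au=b$ together with the more general problem of minimizing

$$F(u)=\tfrac12u^TAu-b^Tu+g(u),\qquad g(u)=\sum_i g_i(u_i). \tag{1}$$

Here $u$ is partitioned into blocks $u_i$, and each $g_i$ is closed, proper and convex. The value $+\infty$ is allowed, so that obstacle problems and symmetric linear complementarity problems are included. We denote the minimizer by $\bar u$ and measure the error by

$$\Delta(u)=F(u)-F(\bar u).$$

We always have $\Delta(u)\ge\frac12\|u-\bar u\|_A^2$, where $\|x\|_A^2=x^TAx$, and equality holds if $g=0$. The starting vector is assumed to be feasible, that is, $F(u^{(0)})<\infty$.

Write $A=D-E-E^T$, where $D$ is the block diagonal of $A$ and $E$ is strictly block lower triangular. One sweep of the successive overrelaxation (SOR) method computes, for each $i$ in turn,

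$$\begin{cases}
\tilde u_i=(1-\omega)u_i^{(n)}+\omega D_i^{-1}\big(b+Eu^{(n+1)}+E^Tu^{(n)}\big)_i,\\[2pt]
u_i^{(n+1)}=\arg\min_t\big\{g_i(t)+\frac1{2\omega}(t-\tilde u_i)^TD_i(t-\tilde u_i)\big\}.
\end{cases} \tag{2}$$

For $g=0$ this is the usual method, whose iteration matrix we call $\mathcal L$. For bounds on the unknowns it is the projected SOR method.

Let $B=D^{-1}(E+E^T)$ be the Jacobi matrix, and let $S(\cdot)$ denote the spectral radius. For $0<\mu<1$, let $\mathcal C(\mu)$ be the class of symmetric positive definite matrices with $S(B)\le\mu$ that satisfy one of two conditions.

- $A$ is *consistently ordered*: the blocks have integer levels $\ell(i)$ such that $\ell(i)=\ell(j)+1$ whenever $i>j$ and $A_{ij}\ne0$.
- $A$ is a *Stieltjes matrix*, that is, its off-diagonal entries are nonpositive. The blocks are single unknowns, taken in any order.

Young's factor $\omega_b$, and two related numbers, are

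$$\omega_b=\frac2{1+\sqrt{1-\mu^2}},\qquad r=\omega_b-1,\qquad s=\sqrt r,\qquad\text{so that }\ \omega_b\mu=2s. \tag{3}$$

With this factor, $S(\mathcal L)=r$ for consistently ordered matrices (Young [16]), and $S(\mathcal L)\le s$ for Stieltjes matrices (Kahan [8]). Both results describe only the limit $n\to\infty$. The norms of $\mathcal L^n$ are known for the red-black ordering (see Golub and Varga [7], Young and Kincaid [18], and Young [17], Chapter 7). In that ordering SOR is a compressed form of a stationary second-degree method. Young and Kincaid [19] showed that the best second-degree method has the asymptotic rate of the Chebyshev method for every value of its starting parameter. Their error bounds for two natural values carry an extra factor of order $n$, and they note that norms and spectral radii rank the corresponding variants of SOR differently.

For other orderings $\mathcal L$ can be very far from normal, and the early convergence can be slower than $r$ predicts (see Trefethen and Embree [15], and Dolean and Tabeart [5]). The bounds known to us for such orderings estimate a single sweep (see Samarskii and Nikolaev [14], and Oswald and Zhou [13]). They yield a rate of order $\sqrt{1-\mu}$ only under further hypotheses on $E$. Indeed, on $\mathcal C(\mu)$ a single sweep with $\omega_b$ can have norm $1-O((1-\mu)^{3/2})$.

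For the projected method, convergence was proved by Cryer [4] and Mangasarian [11], and linear convergence by Luo and Tseng [10]. A recent global estimate for subspace corrections is given in [21]. We know of no earlier bound that gives the projected method a rate of order $\sqrt{1-\mu}$ on $\mathcal C(\mu)$ from the first sweep on.

For $0<\rho<1$, let

$$\nu=\nu(\rho)=1-\rho+\sqrt{1-\rho+\rho^2},\qquad\text{so that }\ 1<\nu<2. \tag{4}$$

We prove that if $A\in\mathcal C(\mu)$, $\omega=\omega_b$ and $\rho=r^n$, then for every $g$ as in (1),

$$\Delta(u^{(n)})\le\rho\,\nu^2\,\Delta(u^{(0)}), \tag{5}$$

$$\Delta\!\left(\frac{u^{(n)}+\rho u^{(0)}}{1+\rho}\right)\le\frac{4\rho}{(1+\rho)^2}\,\Delta(u^{(0)}). \tag{6}$$

The factor in (6) equals $T_n(1/\mu)^{-2}$, where $T_n$ is the Chebyshev polynomial. Thus a stationary iteration, followed by one averaging step, has the error bound of the optimum semi-iterative method based on $B$, and it keeps that bound under constraints.

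Both inequalities follow from a theorem on general splittings, proved in Section 3. In Section 4 we show that (5) is attained, for each $n$, by a tridiagonal matrix of order $n+1$, and that no method of $n$ forward sweeps, as defined there, improves on (6). In Section 5 we show, for $g=0$ and a consistent ordering, how the factor $s$ per sweep gives way to Young's factor $r$. We also treat the second-degree method with constraints.

## 2 Convergence Analysis

In this section and the next, $g$ is any closed proper convex function, separable or not. Given a real splitting $A=M-N$, we consider the iteration

$$b+Nu^{(n)}-Mu^{(n+1)}\in\partial g(u^{(n+1)}), \tag{7}$$

where $\partial g$ is the subdifferential. The optimality conditions for the minimizations in (2) are precisely (7) with

$$M=\omega^{-1}D-E,\qquad N=(\omega^{-1}-1)D+E^T. \tag{8}$$

We call a number $s\in(0,1)$ a **Rayleigh bound** for the splitting if

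$$|x^*Nx|\le s\,|x^*Mx|\qquad\text{for all complex vectors }x. \tag{9}$$

Taking $x$ to be an eigenvector gives the classical estimate $S(M^{-1}N)\le s$. Since

$$|x^*Mx|^2-|x^*Nx|^2=(x^*Ax)\,\big(x^*(M^T+N)x\big),$$

a Rayleigh bound exists whenever $M^T+N$ is positive definite. For (8) this holds for every positive definite $A$ and every $\omega\in(0,2)$. Until Section 4, $s$ denotes an arbitrary Rayleigh bound and $r=s^2$.

Let $K=A-(1-r)M$. For $x\neq0$ and $m=x^*Mx/x^*Ax$, condition (9) reads $|m-1|\le s|m|$. From the identity

$$|1-(1-r)m|^2-r=(1-r)\big(|m-1|^2-r|m|^2\big)$$

we obtain

$$|x^*Kx|\le s\,x^*Ax. \tag{10}$$

In particular $\operatorname{Re}m>0$. Hence $M+\partial g$ is maximal monotone and strongly monotone, and (7) determines $u^{(n+1)}$ uniquely.

We use the following theorem of Ando [1]: *if $|x^*Zx|\le x^*x$ for all complex $x$, then there is a Hermitian matrix $H$ such that*

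$$\begin{bmatrix}I+H&Z\\Z^*&I-H\end{bmatrix}$$

*is positive semidefinite.* By (10), it applies to $Z=s^{-1}A^{-1/2}KA^{-1/2}$. This $Z$ is real, so we may replace $H$ by its real part. Then $Q=A^{1/2}HA^{1/2}$ is real and symmetric, and

$$\begin{bmatrix}A+Q&K/s\\K^T/s&A-Q\end{bmatrix}\ \text{ is positive semidefinite.} \tag{11}$$

Let

$$a(x)=\tfrac12x^TAx,\qquad q(x)=\tfrac12x^TQx.$$

The diagonal blocks in (11) show that $|q(x)|\le a(x)$.

Finally, let $\epsilon^{(n)}=u^{(n)}-\bar u$ and $\Phi(x)=\Delta(\bar u+x)$. Then

$$\Phi=a+h,\qquad h(x)=g(\bar u+x)-g(\bar u)-(b-A\bar u)^Tx.$$

The function $h$ is convex and $h(0)=0$. It is nonnegative because $b-A\bar u\in\partial g(\bar u)$. The iteration (7) becomes

$$N\epsilon^{(n)}-M\epsilon^{(n+1)}\in\partial h(\epsilon^{(n+1)}). \tag{12}$$

We remark that $A^{1/2}M^{-1}NA^{-1/2}=s(sI-Z)(I-sZ)^{-1}$. For $g=0$, therefore, the theorem below can also be deduced from known results on functions of a matrix of numerical radius one. The theorem of Okubo and Ando [12] gives the norm bound $2s^n$, the inequality of Drury [6] contains the function $\nu$, and the dilation of Berger [2] leads to (6). These results do not apply to the nonlinear iteration, and our proof does not use them.

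## 3 Basic Theorem

**Theorem 1.** *Let $A=M-N$ be symmetric and positive definite, and let $s$ be a Rayleigh bound for the splitting. Let $g$ be closed, proper and convex, and let $F(u^{(0)})<\infty$. Then, for every $n\ge1$, the iterates (7) satisfy (5) and (6) with $\rho=s^{2n}$.*

*Proof.* We first establish an inequality that holds relative to an arbitrary reference point $z$. We then choose $z$ as a convex combination of $0$, $\epsilon^{(0)}$ and $\epsilon^{(n)}$. The combination of subgradient inequalities in the first step is of the kind used by Lessard, Recht and Packard [9]. A reference point built from the iterates was used for subgradient methods by Zamani and Glineur [20].

**Lemma 1.** *Let $\Phi(z)<\infty$, and let*

$$V_j=\Phi(\epsilon^{(j)})-\Phi(z)-q(\epsilon^{(j)}-z).$$

*Then $V_{j+1}\le rV_j$ for all $j\ge0$.*

*Proof.* Put

$$x=\epsilon^{(j)}-z,\qquad y=\epsilon^{(j+1)}-z,\qquad v=y-rx,\qquad w=y-x.$$

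Every quadratic form $f$ satisfies

$$(1-r)\big(f(y)-rf(x)\big)=f(v)-rf(w). \tag{13}$$

By (12), the vector $\xi=Nx-My-Az$ is a subgradient of $h$ at $z+y$. Hence

$$h(z+y)-rh(z+x)-(1-r)h(z)\le r\,\xi^T(y-x)+(1-r)\,\xi^Ty=\xi^Tv.$$

Also,

$$a(z+y)-ra(z+x)-(1-r)a(z)=a(y)-ra(x)+v^TAz.$$

Adding these, we find that $\Gamma=\Phi(z+y)-r\Phi(z+x)-(1-r)\Phi(z)$ satisfies

$$\Gamma\le a(y)-ra(x)-v^T(My-Nx).$$

Since $(1-r)M=A-K$ and $(1-r)N=rA-K$, we have $(1-r)(My-Nx)=Av-Kw$. By (13), therefore,

$$(1-r)\Gamma\le v^TKw-a(v)-ra(w).$$

Applying (11) to the vector $(v,-sw)$ gives

$$v^TKw\le a(v)+q(v)+r\big(a(w)-q(w)\big).$$

Thus $(1-r)\Gamma\le q(v)-rq(w)$. A second use of (13) gives $\Gamma\le q(y)-rq(x)$, which proves the lemma.

For the rest of the proof, let $x=\epsilon^{(0)}$, $y=\epsilon^{(n)}$ and $\rho=r^n$. Both $\Phi(x)$ and $\Phi(y)$ are finite. By Lemma 1 we have $V_n\le\rho V_0$, that is,

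$$\Phi(y)-\rho\Phi(x)\le(1-\rho)\Phi(z)+q(y-z)-\rho\,q(x-z), \tag{14}$$

for every $z$ with $\Phi(z)<\infty$.

**Lemma 2.** *We have $\Phi(y)\le\rho\nu^2\Phi(x)$.*

*Proof.* Let $\theta=1-1/\nu$. By (4), $\nu^2-\rho=2\nu(1-\rho)$. This equation can also be written in the forms

$$1-\rho=\theta(\nu+\rho),\qquad \rho(2\nu-1)=\nu(2-\nu),\qquad (\nu+\rho)(2\nu-1)=\nu(\nu+1). \tag{15}$$

We choose

$$z=\frac{y+\rho\nu x}{\nu+\rho}.$$

Since $(\nu+\rho)-(1+\rho\nu)=(\nu-1)(1-\rho)>0$, this is a convex combination of $y$, $x$ and $0$. Hence

$$(1-\rho)h(z)\le\theta\big(h(y)+\rho\nu h(x)\big). \tag{16}$$

Expanding, and using (15), we get

$$\begin{aligned}
q(y-z)-\rho q(x-z)&=q(y)-\rho q(x)-\frac{2\nu-1}{\nu^2}\big(q(y)-\rho^2\nu^2q(x)\big)\\
&=\theta^2\big(q(y)-\rho\nu^2q(x)\big).
\end{aligned} \tag{17}$$

Next let $c=2\nu(\nu+\rho)$, so that $c\theta=\nu^2-\rho$. A comparison of coefficients shows that every quadratic form $f$ satisfies

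$$\begin{aligned}
\nu^2f(y-\rho x)-\rho f(y-\nu^2x)&=c\,\theta\big(f(y)-\rho\nu^2f(x)\big),\\
\nu^2f(y-\rho x)+\rho f(y-\nu^2x)&=c\big(f(y)+\rho\nu f(x)-(\nu+\rho)f(z)\big).
\end{aligned}$$

Because $|q|\le a$, the first left side with $f=q$ is at most the second left side with $f=a$. Multiplying the resulting inequality by $\theta/c$ and using (15) and (17), we obtain

$$(1-\rho)a(z)+q(y-z)-\rho q(x-z)\le\theta\big(a(y)+\rho\nu a(x)\big). \tag{18}$$

By (14), (16) and (18),

$$\Phi(y)-\rho\Phi(x)\le\theta\big(\Phi(y)+\rho\nu\Phi(x)\big).$$

This is the same as $\Phi(y)/\nu\le\rho\nu\Phi(x)$, and the lemma follows.

**Lemma 3.** *If $\hat y=(y+\rho x)/(1+\rho)$, then $(1+\rho)^2\Phi(\hat y)\le4\rho\,\Phi(x)$.*

*Proof.* This time we choose

$$z=\tfrac12(y+\rho x)=\tfrac12(1+\rho)\hat y.$$

Since $|q|\le a$,

$$q(y-z)-\rho q(x-z)\le a(y-z)+\rho a(x-z)=a(y)+\rho a(x)-(3-\rho)a(z).$$

Substitution in (14) gives

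$$2a(z)+h(y)+\rho h(x)-(1-\rho)h(z)\le2\rho\,\Phi(x).$$

By convexity,

$$h(y)+\rho h(x)\ge(1+\rho)h(\hat y),\qquad h(z)\le\tfrac12(1+\rho)h(\hat y).$$

Moreover, $2a(z)=\frac12(1+\rho)^2a(\hat y)$. The left side of the preceding inequality is therefore at least $\frac12(1+\rho)^2\Phi(\hat y)$, and the lemma follows.

Lemmas 2 and 3 are the assertions (5) and (6). This proves Theorem 1.

## 4 Determination of $\omega$ and of the Worst Case

We return to the SOR method (2). From now on, $r$ and $s$ are given by (3).

**Theorem 2.** *Let $A\in\mathcal C(\mu)$ and $\omega=\omega_b$. For every $g$ as in (1), every feasible $u^{(0)}$ and every $n\ge1$, the bounds (5) and (6) hold with $\rho=r^n$.*

*Proof.* We first show that

$$2|x^*Ex|\le\mu\,x^*Dx\qquad\text{for all complex }x. \tag{19}$$

Since $S(B)\le\mu$, we have $2\operatorname{Re}x^*Ex\le\mu\,x^*Dx$ for all $x$. If $A$ is consistently ordered, replace each $x_i$ by $\lambda^{\ell(i)}x_i$, where $|\lambda|=1$. This leaves $x^*Dx$ unchanged and multiplies $x^*Ex$ by $\bar\lambda$, so (19) follows. If $A$ is a Stieltjes matrix, then $E$ has nonnegative entries, and (19) follows from $|x^*Ex|\le|x|^TE|x|$.

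Now let $x^*Dx=1$ and $\eta=\omega_b\,x^*Ex/s$. By (3) and (19), $|\eta|\le1$. By (8),

$$\omega_b\,x^*Mx=1-s\eta,\qquad\omega_b\,x^*Nx=s(\bar\eta-s).$$

Since $|1-s\eta|^2-|\eta-s|^2=(1-r)(1-|\eta|^2)\ge0$, the number $s$ is a Rayleigh bound. Theorem 1 now gives the result.

Only (19) was used in the second half of this proof. The theorem therefore also holds for point SOR, in any ordering, whenever $S(|B|)\le\mu<1$.

For any other $\omega\in(0,2)$, (19) yields the Rayleigh bound

$$s(\omega)=\max_{|\zeta|\le\mu/2}\left|\frac{1-\omega+\omega\zeta}{1-\omega\zeta}\right|=\max_\pm\frac{|1-\omega\pm\omega\mu/2|}{1\mp\omega\mu/2}<1.$$

The two maxima agree because the image of the disk is a disk centered on the real axis. Thus (5) and (6) hold for that $\omega$ with $\rho=s(\omega)^{2n}$.

We next exhibit the worst case. For $m\ge1$, define the tridiagonal matrix $A_m$, with unknowns in the order $0,1,\dots,m$, by

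$$x^TA_mx=\sum_{i=1}^m\Big\{\tfrac12(x_{i-1}^2+x_i^2)-\mu\,x_{i-1}x_i\Big\}. \tag{20}$$

Up to scaling, this is the three-point difference matrix for $-u''+cu$, with $c>0$ and Neumann conditions. It is consistently ordered and is a Stieltjes matrix. Its Jacobi matrix is nonnegative with row sums $\mu$, so $A_m\in\mathcal C(\mu)$. After diagonal scaling, its triangular part is a multiple of the matrix that occurs in Crabb's work [3] on powers and the numerical radius.

**Theorem 3.** *Let $A=A_m$, $g=0$, $\omega=\omega_b$ and $\delta=s^{-m}-s^m$. Then, for $k\ge1$,*

$$\|\mathcal L^{km}\|_A\ge r^{km}\big(k\delta+\sqrt{1+k^2\delta^2}\,\big). \tag{21}$$

*In particular, equality holds in (5) for $A=A_n$ and some $u^{(0)}\ne\bar u$.*

*Proof.* Write $\epsilon_i^{(j)}=s^{2j+i}v_i^{(j)}$. Since $\omega_b\mu=2s$, the iteration becomes

$$v_i^{(j+1)}+v_i^{(j)}=
\begin{cases}
2v_1^{(j)},&i=0,\\
v_{i-1}^{(j+1)}+v_{i+1}^{(j)},&0<i<m,\\
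2v_{m-1}^{(j+1)},&i=m.
\end{cases}$$

Given $\epsilon^{(0)}=x$, let

$$f(i)=s^{-i}x_i-\tfrac12x_0\quad(0\le i\le m),\qquad c=s^{-m}x_m-x_0,$$

and extend $f$ by the rule $f(i+m)=f(i)+c$. Then $v_i^{(j)}=f(i+j)+f(j)$ has the required initial values and satisfies all three equations. Hence

$$\mathcal L^{km}x=r^{km}\big\{x+2k(s^{-m}x_m-x_0)\,p\big\},\qquad p_i=s^i.$$

Let $p_i'=s^{m-i}$. By symmetry, $\|p\|_A=\|p'\|_A$. Each term of (20) contributes $s^m\{1-\frac\mu2(s+s^{-1})\}=0$ to $p^TAp'$, so $p$ and $p'$ are $A$-orthogonal. Their span is invariant under $\mathcal L^{km}$, which has in this basis the matrix

$$r^{km}\begin{bmatrix}1&2k\delta\\0&1\end{bmatrix}.$$

The Euclidean norm of this matrix is the right side of (21). For $k=1$ and $m=n$ it equals $\sqrt\rho\,\nu(\rho)$. This completes the proof.

By (15),

$$1-\rho\nu^2=\frac{(\nu-1)^3(\nu+1)}{2\nu-1}.$$

For $n=1$ and $\mu\to1$, this is of order $(1-\mu)^{3/2}$, as stated in Section 1. Thus (5) cannot be obtained by taking powers of an energy-norm bound for one sweep.

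We now compare SOR with other methods. In a **method of $n$ forward sweeps**, each block $i$ carries a record, which initially contains only $u_i^{(0)}$. The blocks are visited $n$ times in increasing order. At each visit, record $i$ is replaced by an arbitrary function of $A$, of $b_i$, and of the current records of the blocks $j$ with $A_{ij}\ne0$. The function may change from visit to visit, and the records may have any size. The $i$th block of the output is a function of the final record $i$.

This definition includes SOR with any prescribed factors, its semi-iterative accelerations, the Chebyshev method based on $B$, and the averaged method (6).

**Theorem 4.** *Let $A=A_n$, $g=0$ and $u^{(0)}=0$. For every method of $n$ forward sweeps there is a vector $b\ne0$ for which the output $u$ satisfies*

$$\Delta(u)\ge T_n(1/\mu)^{-2}\,\Delta(u^{(0)}).$$

*Proof.* By induction, after $j\geq1$ sweeps the records $0,1,\dots,n-j$ do not depend on $b_n$. Hence $u_0$ is the same for $b=e_n$ and for $b=-e_n$, where $e_i$ is the $i$th unit vector.

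Let $w=A^{-1}e_n$. For one of the two signs, the error $\epsilon=u-\bar u$ satisfies $|\epsilon_0|\ge|w_0|$. The first $n$ equations of $Aw=e_n$ give $w_i=w_0T_i(1/\mu)$. By symmetry,

$$\|A^{-1}e_0\|_A^2=\|w\|_A^2=w_n.$$

The Cauchy–Schwarz inequality then gives $|\epsilon_0|\le\sqrt{w_n}\,\|\epsilon\|_A$. Therefore

$$\frac{\|\epsilon\|_A}{\|\bar u\|_A}\ge\frac{|w_0|}{w_n}=\frac1{T_n(1/\mu)},$$

and the theorem follows.

The same bound holds for $n$ steps of any Krylov method preconditioned by a lower triangular matrix, since such a method leaves $u_0=0$ when $b=e_n$.

Since $1/\mu=\frac12(s+s^{-1})$, we have $1/T_n(1/\mu)=2\sqrt\rho/(1+\rho)$. We conclude that SOR with $\omega=\omega_b$, followed by the averaging in (6), has the least worst-case error on $\mathcal C(\mu)$ among all methods of $n$ forward sweeps. This is true for every $n$, and it is true whether the worst case is taken over $g=0$ alone or over all $g$.

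Very little is lost by omitting the averaging. By (15), the ratio of the square roots of the factors in (5) and (6) is

$$\frac{(1+\rho)\nu}{2}=1+\frac{(\nu-1)^2(2-\nu)}{2(2\nu-1)}\le\frac{25}{24},$$

because $(\nu-1)(2-\nu)\le\frac14$ and $(\nu-1)/(2\nu-1)\le\frac13$. The ratio tends to one as $n\to\infty$.

## 5 Special Cases

We consider three cases:

- (i) linear systems with a bounded number of levels;
- (ii) the stationary second-degree method with constraints;
- (iii) the five-point obstacle problem.

**Case (i).** Theorem 2 gives the factor $s$ per sweep in the $A$-norm, whereas Young's spectral radius is $r=s^2$. The next result reconciles the two.

**Theorem 5.** *Let $A\in\mathcal C(\mu)$ be consistently ordered with levels $0,1,\dots,d$, where $d\ge1$. Let $g=0$ and $\omega=\omega_b$. Then*

$$\|\mathcal L^n\|_A\le4\{1+n(1-r)\}\,r^{\,n-d/2}\qquad(n\ge d).$$

*For $A=A_d$, and $n$ a positive multiple of $d$, we have $\|\mathcal L^n\|_A\ge r^{\,n-d/2}$.*

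*Proof.* The lower bound follows from (21), since $\delta+\sqrt{1+\delta^2}=s^{-d}\nu(r^d)$.

For the upper bound we may scale so that $D=I$. By continuity in $\mu$, we may also assume that $S(B)<\mu$. We group the unknowns by level. Then $\mu I-B$ is positive definite and block tridiagonal, and $E$ has only the blocks $E_\ell$ in positions $(\ell,\ell-1)$.

Block Cholesky factorization, started from level $d$, gives

$$\mu I-B=(X-Y)^T(X-Y),$$

where $X$ is block diagonal and $Y$ is block subdiagonal. Thus $X^TX+Y^TY=\mu I$ and $X^TY=E$. Let $R=X-sY$. Using $(1+r)\mu=2s$ and $sX-Y=sR-(1-r)Y$, we obtain

$$2s\|x\|_A^2=\|Rx\|^2+\|sRx-(1-r)Yx\|^2. \tag{22}$$

If $\Lambda=\operatorname{diag}(s^\ell I)$, then $R\Lambda=\Lambda(X-Y)$.

Since $\omega_b\ne1$, the matrix $\mathcal L$ is nonsingular. We may therefore define $v^{(j)}$, for all integers $j$, by $\mathcal L^j\epsilon^{(0)}=r^j\Lambda v^{(j)}$. Then, with terms outside the range of levels omitted,

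$$v_\ell^{(j+1)}+v_\ell^{(j)}=\frac2\mu\big(E_\ell v_{\ell-1}^{(j+1)}+E_{\ell+1}^Tv_{\ell+1}^{(j)}\big). \tag{23}$$

Consider the form $W(v)=\|(X-Y)v\|^2$. As a function of $v_\ell$ alone, it equals $\mu\|v_\ell-c\|^2$ plus a constant, where $c=(E_\ell v_{\ell-1}+E_{\ell+1}^Tv_{\ell+1})/\mu$. The update (23) is the reflection in $c$, and so it preserves $W$.

Assign the time $2j+\ell$ to $v_\ell^{(j)}$. Call a vector a *front* if it consists of one such value at each level, with the times at adjacent levels differing by one. Each $v^{(j)}$ is a front. Updating all the earliest levels of a front by (23) gives another front with the same value of $W$. Repetition leads to a *flat* front, which has only two times $\tau$ and $\tau+1$, and each flat front leads to the next. Hence $W$ has the same value, say $W_0$, on every $v^{(j)}$ and on every flat front.

The midpoint of two successive flat fronts has $W\ge0$. It follows that the squared norms of all the changes (23) that start at a given time $\tau$ add up to at most $4W_0/\mu$. In the first $n$ sweeps, $\tau$ takes at most $2n+d-1\le3n$ values. By the Cauchy–Schwarz inequality,

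$$\mu\|v^{(n)}-v^{(0)}\|^2\le n\mu\sum_{j=0}^{n-1}\|v^{(j+1)}-v^{(j)}\|^2\le12n^2W_0.$$

Now $\epsilon^{(n)}=r^n(\epsilon^{(0)}+y)$, where $y=\Lambda(v^{(n)}-v^{(0)})$. Since $\|\Lambda\|\le1$ and $\|Y\|^2\le\mu$, we have

$$\|Ry\|\le2\sqrt{W_0},\qquad\|Yy\|\le\sqrt{12}\,n\sqrt{W_0}.$$

Furthermore, by (22),

$$\sqrt{W_0}=\|\Lambda^{-1}R\epsilon^{(0)}\|\le s^{-d}\sqrt{2s}\,\|\epsilon^{(0)}\|_A.$$

Applying (22) to $y$, we get

$$\|y\|_A\le\big\{\sqrt8+\sqrt{12}\,n(1-r)\big\}\,s^{-d}\,\|\epsilon^{(0)}\|_A.$$

Since $1+\sqrt8<4$ and $\sqrt{12}<4$, the theorem follows.

Thus, apart from a factor linear in $n$, a consistent ordering delays Young's rate by at most $d/2$ sweeps, and this delay does occur. We have not determined the exact worst case for a given $d$ when $n>d$.

**Case (ii).** Let $A$ be any symmetric positive definite matrix, and let $g$ be any closed proper convex function. Let $G=I-C^{-1}A$, where $C$ is symmetric and positive definite. Suppose that the eigenvalues of $G$ lie in $[\alpha,\beta]$, with $\alpha<\beta<1$. The optimum parameters of [19] are

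$$\bar\gamma=\frac2{2-\alpha-\beta},\qquad\mu=\frac{\beta-\alpha}{2-\alpha-\beta},\qquad\omega=\omega_b.$$

With $P=C/\bar\gamma$ and a feasible $u^{(-1)}=u^{(0)}$, consider

$$\begin{cases}
\tilde u=\omega_b\{u^{(j)}+P^{-1}(b-Au^{(j)})\}+(1-\omega_b)u^{(j-1)},\\[2pt]
u^{(j+1)}=\arg\min_t\big\{g(t)+\frac1{2\omega_b}(t-\tilde u)^TP(t-\tilde u)\big\}.
\end{cases} \tag{24}$$

For $g=0$, this is the second-degree method of [19] with starting parameter $\omega^*=\omega_b$.

The pairs $(u^{(2n-1)},u^{(2n)})$ are the two-block SOR iterates for

$$F_2(x,y)=\tfrac12x^TPx+\tfrac12y^TPy-x^T(P-A)y-b^T(x+y)+g(x)+g(y).$$

Since $S(I-P^{-1}A)\le\mu$, the matrix of this problem belongs to $\mathcal C(\mu)$. The function $F_2$ is convex and symmetric in $x$ and $y$, and $F_2(u,u)=2F(u)$. Hence $F_2(x,y)\ge2F(\frac12(x+y))$, and the minimum of $F_2$ is $2F(\bar u)$. Theorem 2 gives

$$\Delta\!\left(\frac{u^{(2n-1)}+u^{(2n)}}2\right)\le r^n\nu(r^n)^2\,\Delta(u^{(0)})\le4r^n\Delta(u^{(0)}).$$

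With its parameters unchanged, the second-degree method therefore keeps at least half of its rate of convergence under arbitrary convex constraints. We do not claim that this bound is sharp for (24).

**Case (iii).** For the five-point Dirichlet Laplacian on the unit square with mesh size $1/J$, where $J\ge3$, we have

$$\mu=\cos(\pi/J),\qquad r=\frac{1-\sin(\pi/J)}{1+\sin(\pi/J)}\le e^{-2\pi/J}.$$

By Theorem 2, projected SOR with $\omega=\omega_b$ satisfies

$$\Delta(u^{(n)})\le4e^{-2\pi n/J}\,\Delta(u^{(0)})$$

for every obstacle, every fixed ordering of the grid points, and every feasible starting vector. No assumption is made on the contact set or on the number of sweeps needed to identify it.

## References

[1] Ando, T., "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)* **34** (1973) 11–15.

[2] Berger, C.A., "A strange dilation theorem," *Notices Amer. Math. Soc.* **12** (1965) 590.

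[3] Crabb, M.J., "The powers of an operator of numerical radius one," *Michigan Math. J.* **18** (1971) 253–256.

[4] Cryer, C.W., "The solution of a quadratic programming problem using systematic overrelaxation," *SIAM J. Control* **9** (1971) 385–392.

[5] Dolean, V., and J. Tabeart, "Advanced linear algebra with applications, Part I," arXiv:2608.21234, 2026.

[6] Drury, S.W., "Symbolic calculus of operators with unit numerical radius," *Linear Algebra Appl.* **428** (2008) 2061–2069.

[7] Golub, G.H., and R.S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II," *Numer. Math.* **3** (1961) 147–168.

[8] Kahan, W., *Gauss-Seidel Methods of Solving Large Systems of Linear Equations*, Ph.D. thesis, University of Toronto, 1958.

[9] Lessard, L., B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.* **26** (2016) 57–95.

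[10] Luo, Z.-Q., and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optim.* **2** (1992) 43–54.

[11] Mangasarian, O.L., "Solution of symmetric linear complementarity problems by iterative methods," *J. Optim. Theory Appl.* **22** (1977) 465–485.

[12] Okubo, K., and T. Ando, "Constants related to operators of class $C_\rho$," *Manuscripta Math.* **16** (1975) 385–394.

[13] Oswald, P., and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.* **135** (2017) 1207–1220.

[14] Samarskii, A.A., and E.S. Nikolaev, *Numerical Methods for Grid Equations, Vol. II: Iterative Methods*, Birkhäuser, Basel, 1989.

[15] Trefethen, L.N., and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, 2005.

[16] Young, D.M., "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.* **76** (1954) 92–111.

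[17] Young, D.M., *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[18] Young, D.M., and D.R. Kincaid, "Norms of the successive overrelaxation method and related methods," Report TNN-94, Computation Center, University of Texas at Austin, 1969.

[19] Young, D.M., and D.R. Kincaid, "Linear stationary second-degree methods for the solution of large linear systems," Report CNA-244, Center for Numerical Analysis, University of Texas at Austin, 1990.

[20] Zamani, M., and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[21] "A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization," preprint, arXiv:2612.49630.
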